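# Recovery of group-specific variation from a pooled correlation matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several groups can be analyzed by writing each group's correlation matrix as a low-rank group-specific matrix plus a sparse shared matrix. We ask whether the group-specific matrices can be recovered after the correlation matrices have been averaged. Without the unit diagonal this is impossible, but with it there is a sharp threshold in the number of variables. Consider $G$ groups with known ranks $r_1\ge\dots\ge r_G\ge2$, generic loadings, and $p\ge m=\sum_g r_g$ variables, and let $\rho=\max_{k\ge2}\sum_{g<h\le k}r_gr_h/(k-1)$. When the averaging weights and the shared matrix are known, we prove that the average determines the group-specific matrices up to labeling if $p\ge\rho+1$, and does not if $p\le\rho$. For two groups, the exact condition is $p>r_1r_2$. Unknown generic weights cost one more variable. Recovery persists, with a Lipschitz error bound, when the shared matrix is unknown but has at most $s$ nonzero off-diagonal entries per row and $p\ge2(m+1)(s+1)$. When the shared matrix is known and $p\ge m(m+1)/2-G+1$, linear algebra alone recovers the number of groups, their ranks, their weights, and their components from the exact average.

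**KEYWORDS:** elliptope, factor model, identifiability, latent Gaussian copula model, variation decomposition

## 1 | INTRODUCTION

Biomedical studies often measure the same variables in several groups of subjects, with the aim of finding patterns of correlation peculiar to each group. The analysis frequently passes through an average over groups. A consortium may release only a pooled correlation matrix, group membership may be unrecorded, or a fitting criterion may combine the groups before comparing them with a model. It is then important to know how much group-specific information is left.

Many methods separate shared from specific variation when the data sets are kept apart (Lock et al., 2013; De Vito et al., 2019). Liu et al. (2022) proposed such a method for mixed types of variables. In their latent mixed Gaussian copula (LMGC) model, group $g$ has latent correlation matrix $R_g=\Sigma_g+\Sigma_U$, with $\Sigma_g$ of low rank and $\Sigma_U$ sparse. They estimate $R_g$ by rank-based methods (Fan et al., 2017; Yoon et al., 2020) and minimize a penalized loss. This loss depends on the data only through $\widehat R_1+\widehat R_2$. The separate estimates enter their algorithm through its starting values and ranks.

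At first sight, such a sum cannot reveal $\Sigma_1$ and $\Sigma_2$, because any rotation of the combined loading matrix gives another split with the same ranks. However, the model has a further constraint. Each $R_g$ has unit diagonal and $\Sigma_U$ is shared, so all the $\Sigma_g$ have the same diagonal. Most rotations violate this constraint. We ask how many variables are needed before it excludes every wrong split.

After rescaling, the question is whether a convex combination of low-rank correlation matrices determines its terms. The closest earlier work treats terms of rank one, which are generated by sign vectors. Laurent and Poljak (1996) gave a condition, called Schur independence, under which $G$ such matrices span a simplicial face of the set of correlation matrices. Tropp (2018) studied this condition for random sign vectors. Kueng and Tropp (2021) proved that it is also necessary for a simplicial face, and gave a polynomial-time decomposition algorithm under it. The condition requires $p\ge G(G-1)/2+1$. A related linearization underlies the constant modulus algorithm of van der Veen and Paulraj (1996). We are not aware of an identifiability threshold for terms of higher rank.

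We find this threshold for generic loadings and all ranks of at least two. For $G$ groups of rank $r$, it is $Gr^2/2$. We also show that the components span a simplicial face only from about $G^2r^2/2$ variables onward. Identifiability therefore begins about a factor of $G$ earlier than the simplicial-face approach can establish. When our threshold is not an integer, there is one value of $p$ at which we prove only that the number of decompositions is finite.

Section 2 states the model and the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supporting Information at the end of the paper.

## 2 | METHODOLOGY

We consider $G\ge2$ groups and $p$ variables. In the LMGC model, the observations in group $g$ arise from a latent $N(0,R_g)$ vector through increasing transformations, followed by thresholding or truncation for variables that are not continuous. We assume that

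$$R_g=\Sigma_g+\Sigma_U,\qquad \operatorname{rank}(\Sigma_g)=r_g,\qquad r_1\ge\dots\ge r_G\ge2, \tag{1}$$

where all matrices are positive semidefinite. Let $m=r_1+\dots+r_G$, and assume throughout that $p\ge m$. For positive weights $w=(w_1,\dots,w_G)$ summing to one, the pooled matrix is

$$\bar R=\sum_{g=1}^G w_gR_g .$$

The loss of Liu et al. (2022) corresponds to $w_g=1/G$.

Let $D=I-\operatorname{diag}(\Sigma_U)$, and assume that its diagonal entries are positive. By (1), $\operatorname{diag}(\Sigma_g)=D$ for every $g$. Hence $C_g=D^{-1/2}\Sigma_gD^{-1/2}$ is a correlation matrix, and

$$M:=D^{-1/2}(\bar R-\Sigma_U)D^{-1/2}=\sum_{g=1}^G w_gC_g. \tag{2}$$

Write $C_g=X_gX_g^T$, where the rows $x_{1g},\dots,x_{pg}$ of $X_g$ are unit vectors in $\mathbb R^{r_g}$. Then $X=(X_1,\dots,X_G)$ is a point of $\mathbb S^p$, where $\mathbb S=S^{r_1-1}\times\dots\times S^{r_G-1}$. Sections 2.1 and 2.2 take $M$ as given, and Section 2.3 treats unknown $\Sigma_U$.

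We set $\kappa=0$ if the weights are known and $\kappa=1$ otherwise. A *decomposition* of $M$ is a representation $M=\sum_g w'_gC'_g$, where $C'_g$ is a correlation matrix of rank at most $r_g$ and the $w'_g$ are positive. If $\kappa=0$, we also require $w'=w$. Two decompositions are the same if they differ only in the order of the pairs $(w'_g,C'_g)$.

A statement holds *generically* if it holds for every $w$ and almost every $X$ when $\kappa=0$, and for almost every $(w,X)$ when $\kappa=1$.

### 2.1 | The number of variables needed for recovery

Define

$$e_k=\sum_{1\le g<h\le k}r_gr_h,\qquad \rho=\max_{2\le k\le G}\frac{e_k}{k-1}, \tag{3}$$

with $e_1=0$.

**Theorem 1.** *Under (1) and $p\ge m$, the following results hold generically.*

*(a) If $p<\rho+\kappa$, then $M$ has infinitely many decompositions.*

*(b) If $p=\rho+\kappa$, then $M$ has more than one decomposition.*

*(c) If $p\ge\rho+\kappa$, then $M$ has finitely many decompositions.*

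*(d) If $p\ge\rho+\kappa+1$, then $M$ has exactly one decomposition.*

When $\rho$ is an integer, these cases decide uniqueness for every $p$.

**Corollary 1.** *Under the conditions of Theorem 1, the decomposition for two groups is generically unique if and only if $p>r_1r_2+\kappa$. For $G$ groups of equal rank $r$ with $Gr$ even, it is generically unique if and only if $p>Gr^2/2+\kappa$.*

The main step is to count the infinitesimal rotations that keep the diagonals equal. Such a rotation is described by matrices $K_{hg}\in\mathbb R^{r_h\times r_g}$, $g\ne h$, with $K_{gh}=-K_{hg}^T$. The constraint on it is the linear system

$$\sum_{g\ne h}x_{jh}^TK_{hg}x_{jg}=\delta_h,\qquad j=1,\dots,p,\quad h=2,\dots,G. \tag{4}$$

Here $\delta_h$ is the change in the $h$th weight. It is an unknown if $\kappa=1$ and equals zero if $\kappa=0$.

**Proposition 1.** *Let $r_1\ge\dots\ge r_G\ge2$. For every $p\ge0$ and almost every $X$, the solution space of (4) has dimension*

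$$\max_{1\le k\le G}\{e_k-(k-1)(p-\kappa)\}.$$

*In particular, it is zero if and only if $p\ge\rho+\kappa$.*

The first $k$ groups have $e_k$ rotation parameters, and each variable supplies $k-1$ equations on them. Proposition 1 says that these counts are the only obstruction. This is not automatic. If all ranks were one and $\kappa=0$, then (4) would say that a skew-symmetric $G\times G$ matrix annihilates $p$ vectors. That has a nonzero solution whenever $p\le G-2$, although the count asks for only $p\ge G/2$.

The number $\rho$ is the fractional arboricity (Nash-Williams, 1964) of the multigraph with $r_gr_h$ edges between $g$ and $h$. Similar counts govern the rigidity of body-bar frameworks (Tay, 1984). Our proof does not use those results, because the equations supplied by one variable share their coefficients and cannot be chosen independently.

### 2.2 | Computation of the decomposition

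With more variables, the decomposition can be computed without knowing $G$, the ranks, or the weights. Algorithm 1 follows the linearization idea of van der Veen and Paulraj (1996).

> **ALGORITHM 1** Decomposition of a pooled correlation matrix
>
> **Input:** the matrix $M$ in (2).
>
> 1. Factor $M=YY^T$, where $Y\in\mathbb R^{p\times m}$ has full column rank.
> 2. Compute the linear space $\mathcal N$ of symmetric $m\times m$ matrices $Q$ for which all diagonal entries of $YQY^T$ are equal.
> 3. Draw a standard Gaussian element of $\mathcal N$, and compute the projections $\Pi_1,\Pi_2,\dots$ onto its eigenspaces.
>
> **Output:** $\widehat w_g=(Y\Pi_gY^T)_{11}$ and $\widehat C_g=Y\Pi_gY^T/\widehat w_g$.

**Theorem 2.** *Assume (1) and $p\ge m$, and let $p_*=m(m+1)/2-G+1$. For every $w$ and almost every $X$, the following results hold.*

*(a) If $p\ge p_*$, the smallest face of the set of $p\times p$ correlation matrices that contains $M$ is the simplex with vertices $C_1,\dots,C_G$. With probability one, Algorithm 1 returns the pairs $(w_g,C_g)$ in some order.*

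*(b) If $p<p_*$, that face has dimension at least $G$, so it is not this simplex.*

Theorem 2 is the higher-rank counterpart of the results of Laurent and Poljak (1996) and Kueng and Tropp (2021). For $\rho+\kappa+1\le p<p_*$, the decomposition is unique although the components do not span a face.

### 2.3 | Estimation with an unknown shared component

Let $\Theta$ be the compact set of all $\theta'=(w',\Sigma'_1,\dots,\Sigma'_G,\Sigma'_U)$ with the following properties:

- All the matrices are positive semidefinite, $\operatorname{rank}(\Sigma'_g)\le r_g$, and $\operatorname{diag}(\Sigma'_g+\Sigma'_U)=I$.
- Each row of $\Sigma'_U$ has at most $s$ nonzero off-diagonal entries.
- The vector $w'$ is a probability vector, equal to $w$ if $\kappa=0$.

Write $\bar R(\theta')=\sum_gw'_g\Sigma'_g+\Sigma'_U$. Given an estimator $\widehat R$ of $\bar R$, define

$$\widehat\theta\in\operatorname*{argmin}_{\theta'\in\Theta}\|\widehat R-\bar R(\theta')\|_F . \tag{5}$$

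Let $\operatorname{dist}$ denote Euclidean distance, minimized over relabelings of the groups.

**Theorem 3.** *Assume (1) and $p\ge\max\{\rho+\kappa+1,\ 2(m+1)(s+1)\}$. Generically in $(w,X)$, the following holds for every shared matrix $\Sigma_U$ with diagonal entries below one for which the true parameter $\theta$ lies in $\Theta$. There is a finite constant $c_\theta$ such that*

$$\operatorname{dist}(\theta',\theta)\le c_\theta\|\bar R(\theta')-\bar R(\theta)\|_F\qquad\text{for all }\theta'\in\Theta. \tag{6}$$

*Thus $\bar R$ determines $\theta$ up to labeling, and $\operatorname{dist}(\widehat\theta,\theta)\le2c_\theta\|\widehat R-\bar R\|_F$.*

For fixed $p$, the estimator (5) therefore inherits the convergence rate of $\widehat R$. For equal ranks $r\ge4s+5$, the first lower bound on $p$ implies the second. In that case, not knowing $\Sigma_U$ costs no additional variables over Theorem 1(d).

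Problem (5) uses the pooled loss of Liu et al. (2022), but imposes the ranks and the diagonal constraint. Nuclear norm penalties alone cannot separate the groups. On positive semidefinite matrices these penalties are traces, so moving $\Sigma_1+\Sigma_2$ entirely into the group with the smaller penalty never increases the objective.

## 3 | EXAMPLES

Table 1 evaluates Theorems 1 and 2 for several choices of ranks.

**TABLE 1** Numbers of variables for known weights and a known shared component

| Ranks | $\rho$ | Not unique for $m\le p\le$ | Unique for $p\ge$ | Algorithm 1 for $p\ge$ |
|---|---|---|---|---|
| (2, 2) | 4 | 4 | 5 | 9 |
| (5, 5) | 25 | 25 | 26 | 54 |
| (2, 2, 2) | 6 | 6 | 7 | 19 |
| (3, 3, 2) | 10.5 | 10 | 12 | 34 |
| (10, 10, 2) | 100 | 100 | 101 | 251 |
| Ten groups of rank 4 | 80 | 80 | 81 | 811 |

For ranks $(10,10,2)$, a count of all parameters and equations suggests a threshold of 70. The actual threshold is 100, because the two large groups can be confused with each other while the third stays fixed. For ranks $(3,3,2)$, the value $p=11$ is the one at which we prove only finiteness. With two groups of rank two and an unknown tridiagonal $\Sigma_U$, Theorem 3 applies from $p=30$ onward.

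## 4 | DISCUSSION

We have shown that, with enough variables and generic loadings, averaging correlation matrices preserves their group-specific components. The result relies on the shared matrix having the same diagonal in every group, which is part of model (1).

Group labels can sometimes be dispensed with. Suppose that all variables are continuous and have the same marginal distributions in every group. The normal scores of an unlabeled subject then follow the mixture $\sum_gw_gN(0,R_g)$, whose correlation matrix is $\bar R$. Under the conditions of Theorem 3, the proportions and components are therefore identified from this one matrix. For discrete variables, the bridge functions are nonlinear and do not in general return $\bar R$ from an unlabeled sample. There our results apply to an average of within-group estimates.

Our results are theoretical, and three questions remain. First, we have not decided uniqueness at $p=\lceil\rho\rceil+\kappa$ when $\rho$ is not an integer. Second, problem (5) is nonconvex, and we have no efficient algorithm for $p<p_*$. Third, we have not bounded $c_\theta$ as the dimension grows.

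## REFERENCES

Anderson, T.W. and Rubin, H. (1956) Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5, 111–150.

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry*. Springer.

Casarotti, A. and Mella, M. (2023) From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25, 913–931.

De Vito, R., Bellio, R., Trippa, L. and Parmigiani, G. (2019) Multi-study factor analysis. *Biometrics*, 75, 337–346.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017) High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society: Series B*, 79, 405–421.

Guillemin, V. and Pollack, A. (1974) *Differential Topology*. Prentice-Hall.

Kueng, R. and Tropp, J.A. (2021) Binary component decomposition. Part I: The positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 3, 544–572.

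Laurent, M. and Poljak, S. (1996) On the facial structure of the set of correlation matrices. *SIAM Journal on Matrix Analysis and Applications*, 17, 530–547.

Li, C.-K. and Tam, B.-S. (1994) A note on extreme correlation matrices. *SIAM Journal on Matrix Analysis and Applications*, 15, 903–908.

Liu, Y., Darville, T., Zheng, X. and Li, Q. (2022) Decomposition of variation of mixed variables by a latent mixed Gaussian copula model. *Biometrics*, doi:10.1111/biom.13660.

Lock, E.F., Hoadley, K.A., Marron, J.S. and Nobel, A.B. (2013) Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 7, 523–542.

Nash-Williams, C.St.J.A. (1964) Decomposition of finite graphs into forests. *Journal of the London Mathematical Society*, 39, 12.

Rado, R. (1942) A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 83–89.

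Tay, T.-S. (1984) Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space. *Journal of Combinatorial Theory, Series B*, 36, 95–112.

Tropp, J.A. (2018) Simplicial faces of the set of correlation matrices. *Discrete & Computational Geometry*, 60, 512–529.

van der Veen, A.-J. and Paulraj, A. (1996) An analytical constant modulus algorithm. *IEEE Transactions on Signal Processing*, 44, 1136–1155.

Yoon, G., Carroll, R.J. and Gaynanova, I. (2020) Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika*, 107, 609–625.

## SUPPORTING INFORMATION

### Appendix A | Preliminaries

Since every $r_g\ge2$, the set $\mathbb S^p$ is a connected real analytic manifold. A polynomial that is not identically zero on it therefore vanishes only on a null set. Also, $\mathbb S^p$ is Zariski dense in the product of the complex quadrics $\{x:x^Tx=1\}$. Consequently, a matrix with polynomial entries has a constant rank almost everywhere on $\mathbb S^p$. This *generic rank* is at least its rank at any real or complex point of the product of quadrics.

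Let $\Lambda=(\sqrt{w_1}X_1,\dots,\sqrt{w_G}X_G)$, so that $M=\Lambda\Lambda^T$. Its rows $\lambda_j$ lie in

$$\mathbb S_w=\{\lambda\in\mathbb R^m:\lambda^TP_g\lambda=w_g\text{ for all }g\},$$

where $P_g$ projects onto the $g$th block of coordinates. This set spans $\mathbb R^m$, so any $m$ rows of $\Lambda$ are linearly independent for almost every $X$. We assume this from now on.

Let $\mathcal F$ be the set of tuples $P'=(P'_1,\dots,P'_G)$ of orthogonal projections with ranks $r_g$ and sum $I_m$. It is a compact manifold of dimension $e_G$, on which $O(m)$ acts transitively.

**Lemma A1.** *The formula $w'_gC'_g=\Lambda P'_g\Lambda^T$ gives a bijection between labeled decompositions of $M$ and pairs $(P',w')$, with $P'\in\mathcal F$ and $w'=w$ if $\kappa=0$, that satisfy*

$$\lambda_j^TP'_g\lambda_j=w'_g\qquad\text{for all }j,g. \tag{A1}$$

*Proof.* Given a decomposition, write $w'_gC'_g=\Lambda'_g\Lambda_g'^T$, where $\Lambda'_g$ has $r_g$ columns. The matrix $\Lambda'=(\Lambda'_1,\dots,\Lambda'_G)$ satisfies $\Lambda'\Lambda'^T=\Lambda\Lambda^T$, so $\Lambda'=\Lambda O$ for an orthogonal $O$. Set $P'_g=OP_gO^T$. Equation (A1) says that $C'_g$ has unit diagonal.

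Conversely, a solution of (A1) has $w'_g>0$, because the $\lambda_j$ span $\mathbb R^m$. It therefore gives a decomposition. The correspondence is injective since $\Lambda$ has full column rank. ∎

**Lemma A2.** *If $Q$ is symmetric and $\lambda^TQ\lambda$ is constant on $\mathbb S_w$, then $Q$ is a linear combination of $P_1,\dots,P_G$.*

*Proof.* The set $\mathbb S_w$ is invariant under sign changes of the blocks. Averaging over these changes shows that the block-diagonal part of $Q$ gives the same constant. The remaining part thus vanishes on $\mathbb S_w$. Multiplying it by the signs of blocks $g$ and $h$ and averaging gives $x_g^TQ_{gh}x_h=0$ for all unit vectors $x_g,x_h$, so $Q_{gh}=0$. Each diagonal block is now constant on a sphere, and hence is scalar. ∎

### Appendix B | Proof of Proposition 1

We use the following form of the theorem of Rado (1942). Let $\mathcal A_1,\dots,\mathcal A_t$ be nonempty subsets of a finite-dimensional vector space. One can choose one vector from each so that the chosen vectors span a space of dimension

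$$\min_{J\subseteq\{1,\dots,t\}}\Big\{\dim\operatorname{span}\bigcup_{j\in J}\mathcal A_j+t-|J|\Big\}. \tag{B1}$$

Let $A_\ell(p)$ be the coefficient matrix of (4) when only the first $\ell$ groups are present. It has $p(\ell-1)$ rows. Put $m_\ell=r_1+\dots+r_\ell$. Group $\ell$ introduces

$$b_\ell=r_\ell m_{\ell-1}+\kappa$$

new unknowns, namely $K_{\ell g}$ for $g<\ell$ and, if $\kappa=1$, $\delta_\ell$. Define

$$q_\ell(p)=\max_{1\le k\le\ell}\sum_{h=k+1}^{\ell}(p-b_h).$$

Then $q_1(p)=0$ and $q_\ell(p)=\max\{q_{\ell-1}(p)+p-b_\ell,0\}$.

We show by induction on $\ell$, for all $p$ simultaneously, that the left kernel of $A_\ell(p)$ has generic dimension $q_\ell(p)$. This proves the proposition, because the solution space then has dimension

$$\sum_{h=2}^Gb_h-p(G-1)+q_G(p)=\max_{1\le k\le G}\sum_{h=2}^k(b_h-p)=\max_{1\le k\le G}\{e_k-(k-1)(p-\kappa)\}.$$

The case $\ell=1$ is trivial. For $\ell\ge2$, write $r=r_\ell$ and $q=q_{\ell-1}$. Fix real vectors $y_j=(x_{j1},\dots,x_{j,\ell-1})$ outside a null set, so that:

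- the induction hypothesis holds for every subset of the variables;
- any $m_{\ell-1}$ of the $y_j$ are linearly independent;
- for each $h<\ell$, any $r_h$ of the $x_{jh}$ are linearly independent.

Let $\Omega$ be the left kernel of $A_{\ell-1}(p)$. The equations with $h=\ell$ involve only the new unknowns. Hence $\operatorname{rank}A_\ell(p)-\operatorname{rank}A_{\ell-1}(p)$ equals the rank of the following linear forms in the new unknowns:

$$\sum_{j=1}^p\sum_{h=2}^{\ell-1}\omega_{jh}\,x_{j\ell}^TK_{\ell h}x_{jh},\qquad\omega\in\Omega, \tag{B2}$$

$$\sum_{g<\ell}x_{j\ell}^TK_{\ell g}x_{jg}-\delta_\ell,\qquad j=1,\dots,p. \tag{B3}$$

This rank is at most $\min\{b_\ell,p+q(p)\}$. It suffices to attain this bound for one choice of complex vectors $x_{j\ell}$ with $x_{j\ell}^Tx_{j\ell}=1$. The generic left kernel then has dimension $q(p)+p-\min\{b_\ell,p+q(p)\}=q_\ell(p)$.

**Step 1: send some loadings to infinity.** Let $\varepsilon_1,\dots,\varepsilon_r$ be the standard basis of $\mathbb C^r$, and set $u_a=\varepsilon_a+i\varepsilon_r$ for $1\le a\le r-1$. Let $c=\min\{p,r(r-1)\}$. Assign to each $j\le c$ an index $a(j)\le r-1$, using each index at most $r$ times. For $j\le c$, put

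$$x_{j\ell}=\tau u_{a(j)}+\frac{\overline{u_{a(j)}}}{4\tau},\qquad\tau>0.$$

Since $u_a^Tu_a=0$ and $u_a^T\overline{u_a}=2$, we have $x_{j\ell}^Tx_{j\ell}=1$. The vectors $x_{j\ell}$ with $j>c$ will not depend on $\tau$.

Consider the forms

$$T_{jh}=u_{a(j)}^TK_{\ell h}x_{jh},\qquad j\le c,\quad1\le h<\ell.$$

They are linearly independent, because the $u_a$ are independent and each is paired with at most $r\le r_h$ of the vectors $x_{jh}$.

Divide (B2) and the first $c$ forms in (B3) by $\tau$, and let $\tau\to\infty$. The limits are

$$\sum_{j\le c}\sum_{h=2}^{\ell-1}\omega_{jh}T_{jh}\quad(\omega\in\Omega),\qquad\qquad\sum_{h=1}^{\ell-1}T_{jh}\quad(j\le c).$$

Let $V$ be their span. Restricting $\omega\in\Omega$ to the indices $j\le c$ is a linear map. Its kernel is the left kernel for the last $p-c$ variables, which has dimension $q(p-c)$. Also, $T_{j1}$ occurs only in the $j$th form of the second family. Therefore

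$$\dim V=c+q(p)-q(p-c). \tag{B4}$$

The space $V$ does not depend on the $x_{j\ell}$ with $j>c$.

**Step 2: choose the remaining loadings.** Write $K_\ell=(K_{\ell1},\dots,K_{\ell,\ell-1})$. For $j>c$, let $\mathcal A_j$ be the set of forms (B3) obtained as $x_{j\ell}$ ranges over the real unit sphere. Using $x_{j\ell}$ and $-x_{j\ell}$, we see that the span of $\mathcal A_j$ contains $v^TK_\ell y_j$ for every $v\in\mathbb C^r$, and also $\delta_\ell$ if $\kappa=1$.

We apply (B1) modulo $V$, with $t=p-c$.

- If $|J|\ge m_{\ell-1}$, the vectors $y_j$, $j\in J$, span the whole space. The sets $\mathcal A_j$, $j\in J$, then span all $b_\ell$ dimensions.
- If $|J|<m_{\ell-1}$, the forms $\varepsilon_r^TK_\ell y_j$, $j\in J$, are independent modulo $V$. Indeed, $V$ lies in the span of the forms $u_a^TK_\ell y$, and $u_1,\dots,u_{r-1},\varepsilon_r$ is a basis of $\mathbb C^r$.

Thus the $x_{j\ell}$, $j>c$, can be chosen to add at least $\min\{b_\ell-\dim V,\ p-c\}$ dimensions to $V$. By (B4) and lower semicontinuity of rank, for large $\tau$ the forms (B2) and (B3) have rank at least

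$$\min\{b_\ell,\ p+q(p)-q(p-c)\}. \tag{B5}$$

**Step 3: compare the two bounds.** If $q(p-c)=0$, then (B5) is the required bound. Suppose that $q(p-c)>0$. Since $q(0)=0$, we have $c=r(r-1)\ge r^2/2$. Choose $k$ attaining the maximum in $q(p-c)$, and put $d=\ell-1-k\ge1$. Then

$$d(p-c)>\sum_{h=k+1}^{\ell-1}b_h,\qquad q(p)-q(p-c)\ge cd. \tag{B6}$$

For $k<h<\ell$,

$$b_\ell-b_h=r(r_h+\dots+r_{\ell-1})-(r_h-r)m_{h-1}.$$

Because the ranks are decreasing, $r_h\ge r$ and $m_{h-1}\ge(h-k)r$. Summing over $h$ gives

$$\sum_{h=k+1}^{\ell-1}(b_\ell-b_h)\le\sum_{h=k+1}^{\ell-1}(h-k)\{r\,r_h-r(r_h-r)\}=\frac{r^2d(d+1)}2\le c\,d(d+1).$$

Together with (B6), this gives $p-c>b_\ell-c(d+1)$. Hence

$$p+q(p)-q(p-c)\ge p+cd>b_\ell.$$

So (B5) equals $b_\ell$, and the upper bound is again attained. ∎

### Appendix C | Proof of Theorem 1

Let $\mathcal I$ be the set of $(P',w',\lambda_1,\dots,\lambda_p)$ satisfying (A1). Here $w'$ ranges over the open simplex if $\kappa=1$ and equals $w$ if $\kappa=0$. The set $\mathcal I$ is a semialgebraic manifold, being a bundle over the pairs $(P',w')$ with fiber $\mathbb S^p$. Let $\pi$ map each point to $(\lambda_1,\dots,\lambda_p)$. By Lemma A1, the fiber of $\pi$ over $\Lambda$ lists the labeled decompositions of $M$.

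The group $O(m)$ acts on $\mathcal I$, commutes with $\pi$, and can move any $P'$ to $P=(P_1,\dots,P_G)$. An invariant subset of $\mathcal I$ is therefore null exactly when the corresponding set of parameters is null.

Tangent vectors to $\mathcal F$ at $P$ are given by curves $e^{-tK}P_he^{tK}$, with $K$ skew-symmetric and zero on the diagonal blocks. Along such a curve, the derivative of $\lambda_j^TP'_h\lambda_j$ is

$$2\sum_{g\ne h}\sqrt{w_gw_h}\,x_{jh}^TK_{hg}x_{jg}.$$

These derivatives sum to zero over $h$, so the equation for $h=1$ is redundant. After rescaling the blocks of $K$, the kernel of $d\pi$ is thus the solution space of (4).

**Part (a).** By Proposition 1, the kernel of $d\pi$ has a constant positive dimension on an open set of full measure. By the constant rank theorem, the fiber through each point of that set contains a manifold of positive dimension.

**Part (c).** By Proposition 1, the set $Z$ on which $d\pi$ is not injective is null. We use two facts about semialgebraic maps: they do not increase dimension, and they preserve it when their fibers are finite (Bochnak et al., 1998, Section 2.8).

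It follows that $\dim\pi(Z)\le\dim Z<\dim\mathcal I$. On $\mathcal I\setminus Z$, the fibers of $\pi$ are discrete and semialgebraic, hence finite. So $\pi^{-1}(\pi(Z))$ has dimension less than $\dim\mathcal I$ and is null. Every other point lies in a fiber that avoids $Z$, and such a fiber is finite.

**Part (d).** We pass from finiteness to uniqueness by using one more variable. The general principle is familiar from tensor identifiability; see Casarotti and Mella (2023).

By the proof of (c), the equations (A1) for $j\le p-1$ generically have finitely many solutions $(P',w')$. These do not depend on $\lambda_p$. For each solution, the equations with $j=p$ hold either for a null set of $\lambda_p\in\mathbb S_w$ or for all $\lambda_p\in\mathbb S_w$.

In the latter case, Lemma A2 shows that each projection $P'_g$ is a sum of some of the $P_h$. The $G$ projections $P'_g$ are nonzero and sum to $I_m$, so they are a permutation of the $P_h$. Such a solution gives the true decomposition. Fubini's theorem completes the proof.

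**Part (b).** Let $k$ attain the maximum in (3). A second decomposition of the contribution of the first $k$ groups gives a second decomposition of $M$. We may therefore assume that $k=G$, so that

$$\dim\mathcal F=e_G=(G-1)(p-\kappa).$$

Let $W=\{v\in\mathbb R^G:\sum_gv_g=0\}$. Define $F:\mathcal F\to W^{p-\kappa}$ by

$$F_j(P')=\begin{cases}(\lambda_j^TP'_g\lambda_j-w_g)_{g\le G},&\kappa=0,\\[2pt](\lambda_j^TP'_g\lambda_j-\lambda_p^TP'_g\lambda_p)_{g\le G},&\kappa=1,\end{cases}\qquad j\le p-\kappa.$$

Its zeros are the labeled decompositions of $M$.

Let $\Gamma$ be the group of permutations of the labels that preserve the ranks and, if $\kappa=0$, the weights. It acts freely on $\mathcal F$, and $F$ is equivariant. Hence $F$ is a section of the vector bundle

$$(\mathcal F\times W^{p-\kappa})/\Gamma\longrightarrow\mathcal F/\Gamma.$$

The base is a compact manifold without boundary, and its dimension equals the rank of the bundle. For such a bundle, the number of zeros of a transverse section is the same modulo two for all transverse sections (Guillemin and Pollack, 1974, Chapter 2).

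Suppose that the decomposition is unique. Then the section $F$ has exactly one zero. This zero is transverse for almost every $X$, since Proposition 1 shows that $dF$ is injective at $P$. We obtain a contradiction by constructing a section with no zeros.

Every rank is at least two, so

$$e_G=\tfrac12\sum_gr_g(m-r_g)\ge(G-1)m,$$

and thus $p-\kappa\ge m$. For a fixed unit vector $v\in\mathbb R^m$, the map

$$P'\longmapsto(P'_gv-v/G)_{g\le G}$$

is equivariant and takes values in $W^m\subseteq W^{p-\kappa}$. It never vanishes, because $1/G$ is not an eigenvalue of a projection. ∎

Corollary 1 follows because $\rho=r_1r_2$ for two groups and $\rho=Gr^2/2$ for equal ranks.

### Appendix D | Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We have $Y=\Lambda O$ for an orthogonal $O$, so we may take $Y=\Lambda$. The smallest face containing $M$ consists of the correlation matrices whose range lies in that of $M$ (Li and Tam, 1994). It therefore equals

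$$\{\Lambda Q\Lambda^T:\ Q\succeq0,\ \lambda_j^TQ\lambda_j=1\text{ for all }j\}.$$

Since $Q=I_m$ is positive definite, this face has dimension $\dim\mathcal N-1$. The space $\mathcal N$ is defined by $p-1$ linear equations. If $p<p_*$, then $\dim\mathcal N\ge G+1$, which proves (b).

By Lemma A2, the quadratic forms vanishing on $\mathbb S_w$ are the $\sum_ga_gP_g$ with $\sum_ga_gw_g=0$. The restrictions of quadratic forms to $\mathbb S_w$ thus form a space of dimension $m(m+1)/2-(G-1)=p_*$. As long as some nonzero function in this space vanishes at all points chosen so far, almost every new point imposes an independent condition. So for $p\ge p_*$ and almost every $X$, a quadratic form vanishing at all $\lambda_j$ vanishes on $\mathbb S_w$.

If $Q\in\mathcal N$ has common diagonal value $t$, apply this fact to $Q-tI_m$. Lemma A2 gives $\mathcal N=\operatorname{span}(P_1,\dots,P_G)$. The face is therefore the set of convex combinations of the linearly independent matrices $C_g$. A Gaussian element $\sum_ga_gP_g$ of $\mathcal N$ has distinct coefficients with probability one, so its spectral projections are the $P_g$. This proves (a). ∎

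*Proof of Theorem 3.* Write $E=\bar R(\theta')-\bar R(\theta)$. Since $\Theta$ is bounded, it suffices to prove (6) for small $E$. Constants below may depend on $\theta$.

**Step 1: recover the shared matrix.** We use a submatrix argument in the manner of Anderson and Rubin (1956). Let $L=\sum_gw_g\Sigma_g$ and $L'=\sum_gw'_g\Sigma'_g$. Then $L'-L=E+\Delta$, where $\Delta=\Sigma_U-\Sigma'_U$ has at most $2s+1$ nonzero entries in each row and column.

Fix $(i,j)$. Choose a set $\mathcal J_1$ of $m$ indices, not containing $i$, on which column $j$ of $\Delta$ vanishes. Next choose a set $\mathcal J_2$ of $m$ indices, not containing $j$, on which all rows of $\Delta$ indexed by $\mathcal J_1\cup\{i\}$ vanish. The second choice excludes at most $(m+1)(2s+1)+1$ indices. Both choices are thus possible when $p\ge2(m+1)(s+1)$.

The matrix $L_{\mathcal J_1\mathcal J_2}$ is invertible, because $L=D^{1/2}\Lambda\Lambda^TD^{1/2}$ and any $m$ rows of $\Lambda$ are independent. For small $E$, the matrix $L'_{\mathcal J_1\mathcal J_2}=(L+E)_{\mathcal J_1\mathcal J_2}$ is also invertible. Since $\operatorname{rank}L'\le m$,

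$$L'_{ij}=(L+E)_{i\mathcal J_2}\{(L+E)_{\mathcal J_1\mathcal J_2}\}^{-1}(L+E)_{\mathcal J_1j}.$$

The same formula with $E=0$ gives $L_{ij}$. There are finitely many choices of the index sets, so $L'-L=O(\|E\|_F)$. It follows that $\Sigma'_U-\Sigma_U$, $D'-D$, and $M'-M$ are all $O(\|E\|_F)$, where $D'$ and $M'$ are defined from $\theta'$ as in (2).

**Step 2: identifiability.** If $E=0$, then $M'=M$ has rank $m$, so all $w'_g$ are positive. Theorem 1(d) gives $\operatorname{dist}(\theta',\theta)=0$. By compactness of $\Theta$, $\operatorname{dist}(\theta',\theta)\to0$ as $E\to0$. We may therefore relabel the groups so that $\theta'$ is near $\theta$.

**Step 3: the local bound.** Factor $w'_gC'_g=\Lambda'_g\Lambda_g'^T$, choosing $\Lambda'_g$ closest to $\Lambda_g=\sqrt{w_g}X_g$ among its rotations. Let $B=\Lambda'-\Lambda$, with blocks $B_g$. Then $B\to0$ as $E\to0$, and optimality of the rotation makes $\Lambda_g^TB_g$ symmetric.

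We claim that $\|B\|_F=O(\|M'-M\|_F)$. Otherwise, along some sequence, $B/\|B\|_F$ converges to a nonzero $\dot\Lambda$ with

$$\dot\Lambda\Lambda^T+\Lambda\dot\Lambda^T=0.$$

Since $\Lambda$ has full column rank, $\dot\Lambda=\Lambda K$ for a skew-symmetric $K$.

All rows of $\Lambda'_g$ have squared norm $w'_g$. In the limit, $\lambda_j^TP_gK\lambda_j$ is therefore independent of $j$, and it is zero if $\kappa=0$. After rescaling, the off-diagonal blocks of $K$ solve (4), so they vanish by Proposition 1.

Finally, $\Lambda_g^T\Lambda_gK_{gg}$ is symmetric and $K_{gg}$ is skew-symmetric. Thus

$$\Lambda_g^T\Lambda_gK_{gg}+K_{gg}\Lambda_g^T\Lambda_g=0.$$

As $\Lambda_g^T\Lambda_g$ is positive definite, $K_{gg}=0$. This contradicts $\dot\Lambda\ne0$ and proves the claim.

Near $\theta$, the parameters $w'_g$ and $\Sigma'_g$ are smooth functions of $(\Lambda',D')$. Steps 1 and 3 therefore give (6). The bound for $\widehat\theta$ follows because

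$$\|\bar R(\widehat\theta)-\bar R\|_F\le\|\bar R(\widehat\theta)-\widehat R\|_F+\|\widehat R-\bar R\|_F\le2\|\widehat R-\bar R\|_F.$$

∎
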